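# Personalized Federated Learning with Imbalanced Clients: How Many Small Peers Does a Large Client Need?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A client that holds far more data than its peers often gains nothing from personalized federated learning. We ask whether this is a defect of current algorithms or a statistical limit. We study binary classification with an arbitrary class of VC dimension $d$. One target client has $N$ examples, $K$ peers have $m\le N$ examples each, and all clients are drawn from an unknown population of at most $J$ distributions. No separation, parametric form or realizability is assumed.

We prove upper and lower bounds on the minimax excess risk of the target. They reveal a staircase governed by the imbalance $\rho=N/m$. Fix $J$ and $d$, and let $\rho\to\infty$ with $K=\rho^{\kappa}$, where $\kappa$ is not an even integer and $m$ is at most polynomial in $\rho$. Put $t=\min\{\lfloor\kappa/2\rfloor,\lfloor m/2\rfloor\}$. If $t=0$, no algorithm improves on the local rate $\sqrt{d/N}$. If $t\ge1$, the optimal rate is $\sqrt{d_t/N}$ up to a factor $O(\sqrt t)$, where $d_t=\min\{d,\max\{J^{1/t},\log J\}\}$. The lower bound holds even if all raw data are pooled. The upper bound comes from *federated moment propagation*, an algorithm that never identifies the client distributions. Its guarantees are statistical, and we do not claim computational efficiency.

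## CCS CONCEPTS

• **Theory of computation** → **Sample complexity and generalization bounds**; • **Computing methodologies** → *Transfer learning*.

## KEYWORDS

federated learning, personalization, imbalanced clients, minimax rates

## 1 INTRODUCTION

In federated learning [20], clients with separate data sets train models together. When their distributions differ, each client receives its own model [11, 18]. A client has a reason to take part only if this model improves on LOCAL, the model it would train alone.

Wu, Bao, Ainsworth and He [25] examined this requirement client by client, treating each client as the target of a transfer learning problem. In their motivating experiment, one client had much more data than the others. Several methods raised the average accuracy while leaving that client below LOCAL. Their algorithm FEDORA reduces the damage by weighting peers by similarity and validating what is received. Their generalization bound does not say how much a large client could gain under the best algorithm. We study quantitative forms of their two research questions. *Q1: How many small peers are needed before a large client can gain? Q2: Beyond that point, what is the smallest risk it can achieve?*

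The difficulty is that the target cares about differences of order $N^{-1/2}$, whereas a peer's sample locates that peer only to order $m^{-1/2}$. Pairwise similarity is therefore too coarse. We show that the peers can still be useful collectively. Table 1 gives the answer in terms of the effective dimension $N\mathcal R^2$, where $\mathcal R$ is the target's minimax excess risk.

| Number of peers $K=\rho^\kappa$ | Examples per peer | Effective dimension |
|---|---|---|
| $\kappa<2$ | $m\ge1$ | $\Theta(d)$, as for LOCAL |
| $2<\kappa<4$ | $m\ge2$ | $\Theta(J)$ |
| $4<\kappa<6$ | $m\ge4$ | $\Theta(J^{1/2})$ |
| $2t<\kappa<2t+2$, with $1\le t\le\log J$ | $m\ge2t$ | $\Omega(J^{1/t})$ and $O(tJ^{1/t})$ |

*Table 1: The value of small peers for $J$ client types and VC dimension $d\ge J$. Here $J$ and $d$ are fixed, $\rho=N/m\to\infty$, and $m\le\rho^{O(1)}$. All hidden constants are universal.*

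Each step requires both $\rho^2$ times more peers and two more examples per peer. In particular, $\rho^{1.9}$ peers hold far more data than the target, yet cannot improve its worst-case rate even when there are only two types.

The key idea of our algorithm is to transfer *constraints* on the target's risks. Peers with $2t$ examples reveal the equations of degree $t$ that the risks of the client types satisfy. The target then estimates its own risks among the approximate solutions. We show that this costs about as much as estimating $tJ^{1/t}$ parameters.

Our contributions are as follows.

- We prove finite-sample upper and lower bounds for every VC class and $J$-type populations (Theorems 4.6 and 5.1). They yield the staircase in Table 1 (Corollary 5.2).
- For a bounded number of types, $m\ge2$ and large $d$, we locate the threshold for a guaranteed gain at $K=\rho+\rho^2/d$, up to logarithmic factors (Theorem 5.3).
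- We extend the upper bound to approximate clusters and to mixtures of base distributions, with a weaker dependence on $m$ (Theorem 4.7).

Section 2 discusses earlier work and Section 3 defines the problem. Section 4 presents the algorithm, Section 5 gives the lower bounds, and Section 6 concludes. Proofs are in the appendix.

## 2 RELATED WORK

### 2.1 Personalized Federated Learning

Discrepancy bounds [4, 25] control the error of a given weighting of the peers. Clustered and adaptive methods [5, 10, 11, 18] estimate the weighting or clustering from each client's sample, so that sample limits their resolution. Donahue and Kleinberg [8] showed that large clients may prefer local training to model averaging. Limits of adaptation are known for tasks sharing an optimal classifier [12, 13] and for multi-source parametric estimation [6].

Closer to our setting, Kong et al. [15, 16] combine light and heavy tasks in mixed linear regression. They assume isotropic covariates and separated regressors, and they cluster many heavy tasks. Aliakbarpour et al. [1] learn a shared representation from very few examples per task, with no assumption on the covariate distribution. We know of no earlier minimax analysis of one large client among small peers of arbitrary latent types.

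### 2.2 Mixture Models and Moments

Identifying a mixture of $J$ arbitrary distributions requires $2J-1$ examples per group [21, 23]. Our results apply far below this threshold. Estimating a mixing distribution also has slow rates [14]. For $J$ Gaussians in $\mathbb R^d$ and $K$ observations, the rate is $(d/K)^{1/4}+K^{-1/(4J-2)}$ [9]. Our peer-dependent terms have a similar origin.

The closest technical work is by Diakonikolas and Kane [7]. They use moments of order $2t$ to find polynomials that nearly vanish on $J$ hidden vectors. They cover the near-zero set in the unit ball by $(2tJ/\epsilon)^{O(t^2J^{1/t})}$ Euclidean balls of radius $\epsilon$, and derive fast algorithms for Gaussian models. This use of vanishing polynomials and the exponent $J^{1/t}$ are theirs.

Selecting from such a cover would lose a factor $\log N$ in the effective dimension, which would hide the staircase. Our Lemma 4.3 avoids this loss by a different argument. We also need a reduction from arbitrary VC classes, the correct dependence on $K$ and $m$, and statistical lower bounds. The other tools we borrow are barycentric spanners [3], median-of-means tournaments [17], sample spaces with limited independence [2], and the methods of Fano and Assouad [22].

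## 3 PRELIMINARIES

### 3.1 Notation

Let $\mathcal H$ be a class of classifiers $\mathcal X\to\{\pm1\}$ with VC dimension $d\ge1$. We take it countable to avoid measurability issues. Its loss class $\mathcal F$ consists of the functions $f_h(x,y)=\mathbb 1[h(x)\ne y]$. We write $Pf=\mathbb E_Pf$, and $|\cdot|$ denotes the Euclidean norm of a vector or tensor. Logarithms are to base 2. The letters $c,C$ denote positive universal constants that may change between occurrences.

The empirical measure $\hat P$ of $n$ independent examples satisfies
$$\mathbb E\sup_{f\in\mathcal F}|\hat Pf-Pf|^2\le Cd/n.\tag{1}$$
Indeed, the supremum has mean at most $C\sqrt{d/n}$ [24, Theorem 8.3.23], and variance at most $1/n$ by the Efron–Stein inequality.

### 3.2 Problem Definition

**Definition 3.1 (Imbalanced Personalized Federated Learning).** An unknown population $\Pi$ is supported on at most $J\ge2$ distributions on $\mathcal X\times\{\pm1\}$, called *types*. The distributions $P_0,P_1,\dots,P_K$ are drawn independently from $\Pi$.

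*Input:* (i) $N$ independent examples from the target distribution $P_0$; (ii) $m\le N$ independent examples from each peer distribution $P_k$; (iii) $\mathcal H$ and $J$.

*Output:* A classifier $\hat h$ for the target.

**Definition 3.2 (Minimax Excess Risk).** The excess risk of $\hat h$ is $P_0f_{\hat h}-\inf_{h\in\mathcal H}P_0f_h$. We let $\mathcal R$ be the infimum of all $\epsilon$ such that some algorithm has excess risk at most $\epsilon$ with probability at least $0.9$, for every $\Pi$.

An algorithm may be randomized, may see all the data, and may output a classifier outside $\mathcal H$. LOCAL is empirical risk minimization on the target's examples. By (1), it gives $\mathcal R\le C\sqrt{d/N}$.

We put $\rho=N/m$, $\ell=\log(2Km)$, $d_0=d$ and $\varepsilon_0=0$. For integers $t\ge1$, define
$$d_t=\min\{d,\max\{J^{1/t},\log J\}\},\qquad
\varepsilon_t=\frac1{\sqrt m}\left[\Big(\frac dK\Big)^{1/2}+\Big(\frac dK\Big)^{1/4}+\Big(\frac1K\Big)^{1/(4t)}\right].$$

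### 3.3 Challenges

Consider two types whose labels have opposite biases $\pm\gamma$ at every input. If the peers' types were known, we could train one model per type and let the target choose. Without that knowledge, a single example from a peer is pure noise. Only correlations within a peer carry information. When $m\gamma^2$ is small, this information scales as $(m\gamma^2)^2$ instead of $m\gamma^2$.

With more types, correlations of higher order can cancel as well. Different populations can then generate exactly the same peer data. An optimal algorithm must help the target without knowing what the types are.

## 4 FEDERATED MOMENT PROPAGATION

### 4.1 Objective

Fix an integer $t$ with $1\le t\le\min\{m/2,\log J\}$. The server first represents all of the target's risks by a vector $\mu\in\mathbb R^J$. It then seeks a set that contains $\mu$ and has the following property.

A set $V\subset\mathbb R^J$ is **$\tau$-thin** if, for every $v_0\in V$, there is a subspace $W_0\subset(\mathbb R^J)^{\otimes t}$ of dimension at most $J$ with
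$$\operatorname{dist}\big((v-v_0)^{\otimes t},W_0\big)\le\tau^t\quad\text{for all }v\in V.\tag{2}$$
If $V$ is $\tau$-thin and $A$ is a $J\times J$ matrix, then $AV$ is $\|A\|\tau$-thin.

### 4.2 Model Training

In this subsection we assume $N\ge6t$ and $K\ge C_0J$, for a large constant $C_0$. We condition on a target type with $\Pi(\{P_0\})\ge1/(100J)$. We form two disjoint groups of $K_1=\lfloor K/2\rfloor$ peers, and three disjoint parts of the target's sample, each of size $n=\lfloor N/3\rfloor$.

#### 4.2.1 Preprocessing

A *dictionary* consists of anchors $g=(g_1,\dots,g_J)\in\mathcal F^J$ and a coefficient vector $w(f)\in[-2,2]^J$ for each $f\in\mathcal F$. Its residuals are $q_f=f-\langle w(f),g\rangle$.

Each peer in the first group forms empirical measures $\hat P_k,\hat P_k'$ from two disjoint sets of $\lfloor m/2\rfloor$ examples. The server chooses any dictionary satisfying
$$\sup_{f\in\mathcal F}\frac1{K_1}\sum_k(\hat P_kq_f)(\hat P_k'q_f)\le9J^2\bar\nu,
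\qquad \bar\nu=\frac Cm\left(\sqrt{\frac{d\ell}K}+\frac{d\ell}K\right).\tag{3}$$
We set $\mu=P_0g$.

**Lemma 4.1.** *For a suitable constant in (3), the following holds with probability at least $0.97$. A dictionary satisfying (3) exists, and every such dictionary obeys*
$$\sup_{f\in\mathcal F}|P_0f-\langle w(f),\mu\rangle|\le\Delta:=CJ^2\sqrt\ell\,\varepsilon_1.\tag{4}$$

#### 4.2.2 Moment Propagation for Server Update

The target sends the mean $\tilde\mu$ of $g$ over the first part of its sample. Put
$$b=\max\{1,\lfloor m/(2t+1)\rfloor\},\qquad y(v)=\sqrt b\,(v-\tilde\mu),\qquad z(v)=(1,y(v)).$$
Each peer $k$ in the second group computes the means $G_{k,0},\dots,G_{k,2t}$ of $g$ over disjoint blocks of $b$ examples. It receives the coarse similarity weight
$$\omega_k=\mathbb 1\big[|y(G_{k,0})|\le6\sqrt J\big].$$
When $b=1$ this test always passes, so block 0 is omitted and $2t$ examples suffice. The server aggregates
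$$\hat M=\frac1{K_1}\sum_k\omega_k\Big(\bigotimes_{i=1}^tz(G_{k,i})\Big)\Big(\bigotimes_{i=t+1}^{2t}z(G_{k,i})\Big)^{\!\top}.\tag{5}$$
Let $W$ be the span of the top $J$ left singular vectors of $\hat M$, and let $\eta=10(145tJ)^t/\sqrt{K_1}$. The server returns
$$V=\Big\{v\in\mathbb R^J:\ |y(v)|\le5\sqrt J,\ \ \operatorname{dist}\big(z(v)^{\otimes t},W\big)^2\le300J\eta\Big\}.\tag{6}$$

**Lemma 4.2.** *Fix the dictionary. The set $V$ has diameter at most $10\sqrt J$ and is $\tau$-thin with $\tau=CJ^2\varepsilon_t$. It contains $\mu$ with probability at least $0.98$.*

#### 4.2.3 Personalized Training for Client Update

Given vectors $X_1,\dots,X_{2t-1}$, say that $v$ *beats* $v'$ if $|X_i-v|<|X_i-v'|$ for at least $t$ indices $i$. An *$a$-winner* of $V$ is a point of $V$ that beats every point of $V$ at distance greater than $a$ from it. The next lemma is the core of the upper bound.

**Lemma 4.3.** *Let $V\subset\mathbb R^J$ be $\tau$-thin and let $v_0\in V$. Let $X_1,\dots,X_{2t-1}$ be independent, with $|\mathbb EX_i-v_0|\le\beta$ and $\operatorname{Cov}(X_i)\preceq\sigma^2I$. Put*
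$$a=80J^{1/(2t)}\sigma+2\beta+\sqrt J\,\tau.$$
*With probability at least $0.99$, the point $v_0$ is an $a$-winner, and every $a$-winner is within distance $a$ of $v_0$.*

Applying this lemma directly to the anchors would lose powers of $J$ in the leading term. The target therefore uses the second part of its sample to choose better coordinates.

**Lemma 4.4.** *Fix a dictionary satisfying (4), and let $N\ge C_1J^3\log^3J$ for a large constant $C_1$. From $n$ examples, the target can construct an invertible matrix $A$ and a function $\psi:\mathcal X\times\{\pm1\}\to\mathbb R^J$ such that, with probability at least $0.99$:*

- *$\sup_f|\langle w(f),v\rangle|\le4|Av|$ for all $v$, and $\|A\|\le CJ^{3/2}$;*
- *$\operatorname{Cov}_{P_0}(\psi)\preceq I$, and $|P_0\psi-A\mu|\le CJ\Delta$.*

For smaller $N$, the target validates a list of models instead. The list comes from a cover, as in [7]. Lemma 4.3 gives the version we need.

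**Lemma 4.5.** *Let $V$ be $\tau$-thin and let $u>0$ satisfy $u\ge16\sqrt J\tau$. The intersection of $V$ with any ball of radius $u$ can be covered by $\exp(CtJ^{1/t})$ balls of radius $u/2$.*

For $v\in\mathbb R^J$, let $h_v\in\mathcal H$ minimize $\langle w(f_h),v\rangle$ to within $1/N$.

---

**Algorithm 1** Federated Moment Propagation

**Input:** The client samples, $\mathcal H$, $J$ and $t$. **Output:** A classifier for the target.

1. If $K<C_0J$ or $N<6t$, return LOCAL.
2. Choose a dictionary satisfying (3).
3. Compute $V$ from (5) and (6).
4. If $N\ge C_1J^3\log^3J$:
   - Construct $A$ and $\psi$ as in Lemma 4.4.
   - Let $X_1,\dots,X_{2t-1}$ be the means of $\psi$ over disjoint blocks of size $\lfloor n/(2t-1)\rfloor$ from the third part of the target's sample.
   - Find an $a$-winner $A\hat v$ of $AV$, with $a$ as in (8) below, and return $h_{\hat v}$.
5. Otherwise, take a smallest cover of $V$ of radius $u_0=\max\{16\sqrt J\tau,(JN)^{-1/2}\}$. Among its centers $v$, return the $h_v$ with least error on the third part of the target's sample.

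If a required object does not exist, return LOCAL.

---

### 4.3 Discussion

Let $\Lambda=1$ if $N\ge J^4$, and $\Lambda=\log J$ otherwise.

**Theorem 4.6.** *In the setting of Definition 3.1, let $1\le t\le\min\{m/2,\log J\}$. With probability at least $0.9$, the excess risk of Algorithm 1 is at most*
$$C\sqrt{\frac{\Lambda\,t\,J^{1/t}}N}+CJ^4\sqrt\ell\,\varepsilon_t.$$

The dimension $d$ appears only in the second term, which vanishes as peers are added. The theorem is therefore informative even when $N$ and $m$ are both much smaller than $d$.

### 4.4 Generalization beyond Finitely Many Types

The method needs only that polynomials of low degree in the risks span a small space.

**Assumption 1 (Approximate Polynomial Rank).** *There is a measurable map $P\mapsto P^*$ between distributions such that $\sup_f|Pf-P^*f|\le\delta\le1$ for $\Pi$-almost every $P$. Under $P\sim\Pi$, the polynomials of degree at most $t$ in $(P^*f)_{f\in\mathcal F}$ span a space of random variables of dimension at most $J$.*

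**Theorem 4.7.** *Replace the bound on the support of $\Pi$ by Assumption 1, with $\delta$ known. Let $1\le t\le\min\{m/2,\log J\}$. With probability at least $0.9$, a variant of Algorithm 1 has excess risk at most*
$$C\sqrt{\frac{\Lambda\,t\,J^{1/t}}N}+CJ^4\Big[(d/K)^{1/4}+K^{-1/(4t)}+\delta^{1/(2t)}\Big].$$

**Remark.** Suppose there are $S$ groups, and each client is an arbitrary mixture of $p$ unknown base distributions belonging to its group. The case $S=1$ is the model of [19]. The dimension in Assumption 1 is at most $S\binom{p+t}t$, so we may take $J=\lceil S(e(p+t)/t)^t\rceil$. Then $tJ^{1/t}\le C(p+t)S^{1/t}$, although all clients may be distinct.

## 5 LIMITS OF COLLABORATION

### 5.1 Minimax Risk

**Theorem 5.1.** *For every class $\mathcal H$ and all parameters in Definition 3.1,*
$$\mathcal R\ge c\min\left\{1,\ \min_{0\le t\le\lfloor m/2\rfloor}\Big(\sqrt{d_t/N}+\varepsilon_t\Big)\right\}.$$

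The two terms are those of Theorem 4.6. In particular, no number of peers reduces the risk below $c\min\{1,(d_{\lfloor m/2\rfloor}/N)^{1/2}\}$. Together the theorems answer Q2.

**Corollary 5.2.** *Fix $\mathcal H$, $J$, and a number $\kappa>0$ that is not an even integer. Let $\rho\to\infty$ with $K=\rho^{\kappa+o(1)}$ and $m\le\rho^{O(1)}$. Put $t=\min\{\lfloor\kappa/2\rfloor,\lfloor m/2\rfloor\}$. For all sufficiently large $\rho$,*
$$c\sqrt{\frac{d_t}N}\le\mathcal R\le C\sqrt{\frac{\max\{t,1\}\,d_t}N},$$
*with universal constants $c$ and $C$.*

### 5.2 Incentive to Participate

The next result answers Q1. Its first part compares an arbitrary algorithm directly with LOCAL.

**Theorem 5.3.** *Let $N\ge d$ and $K^*=\rho+\rho^2/d$.*

*(i) There is a prior on two-type populations under which LOCAL has expected excess risk $E_{\rm loc}\ge c\sqrt{d/N}$, and every algorithm has expected excess risk at least*
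$$\big(1-C\sqrt{K/K^*}\big)E_{\rm loc}.$$

*(ii) If $m\ge2$ and $K\ge K^*$, then for every $J\ge2$,*
$$\mathcal R\le C\sqrt{\frac dN}\left[\sqrt{\frac{\Lambda J}d}+J^4\sqrt\ell\,\Big(\frac{K^*}K\Big)^{1/4}\right].$$

Thus, when $K=o(K^*)$, no algorithm can promise the target any fixed percentage of improvement in expected excess risk. For bounded $J$, large $d$ and $m\ge2$, a large improvement is guaranteed once $K\gg\ell^2K^*$.

## 6 CONCLUSION

We have shown that the value of small peers to a large client changes in steps, at $K\approx(N/m)^2,(N/m)^4,\dots$, for fixed numbers of types and fixed VC dimension. Step $t$ also requires $2t$ examples per peer. The lack of benefit for a large client is thus a statistical limit in small federations, and moments of the population overcome it in large ones.

Two quantitative gaps remain. The height of step $t$ is determined up to a factor $O(\sqrt t)$ in the risk. The peer-dependent terms in the finite-sample bounds differ by a factor $O(J^4\sqrt\ell)$. We also give no bounds on computation, communication or privacy loss.

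## A APPENDIX

### A.1 Proof of Lemma 4.1

*Noise bounds.* Condition on the types of the first group, and let $I_j$ be its set of peers of type $j$. Write $\xi_k=\hat P_k-P_k$ and $\xi_k'=\hat P_k'-P_k$. Summing over nonempty $I_j$, define
$$\lambda^2=\sum_j\frac{|I_j|}{K_1}\sup_f\Big|\frac1{|I_j|}\sum_{k\in I_j}(\xi_k+\xi_k')f\Big|^2,
\qquad
\nu=\sup_{f,f'}\Big|\frac1{K_1}\sum_k(\xi_kf)(\xi_k'f')\Big|.$$
By (1), $\mathbb E\lambda^2\le CJd/(Km)$.

Let $m_1=\lfloor m/2\rfloor$. Symmetrize the first half-samples conditionally on the second, and then symmetrize the second. This gives
$$\mathbb E\nu\le\frac4{K_1}\,\mathbb E\sup_{f,f'}\Big|\sum_kU_k(f)U_k'(f')\Big|,$$
where $U_k(f)$ and $U_k'(f')$ are averages of $m_1$ losses multiplied by independent random signs.

Given the data, these averages are independent for each fixed pair $(f,f')$, and each satisfies $\mathbb Ee^{\theta U}\le e^{\theta^2/(2m_1)}$. With $Z$ an independent standard normal variable and $|\theta|\le m_1/2$,
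$$\mathbb Ee^{\theta UU'}\le\mathbb Ee^{\theta^2U'^2/(2m_1)}=\mathbb Ee^{\theta U'Z/\sqrt{m_1}}\le\mathbb Ee^{\theta^2Z^2/(2m_1^2)}\le e^{\theta^2/m_1^2}.$$
By Sauer's lemma, the supremum ranges over at most $(Km+1)^{2d}$ distinct pairs. Its expectation is therefore at most $(Cd\ell+K_1\theta^2/m_1^2)/\theta$ for $0<\theta\le m_1/2$. Taking $\theta=m_1\min\{1/2,\sqrt{d\ell/K}\}$ gives $\mathbb E\nu\le\bar\nu/100$, if the constant in (3) is large.

By Markov's inequality, with probability at least $0.98$,
$$\nu\le\bar\nu\qquad\text{and}\qquad\lambda\le C\sqrt{Jd/(Km)}.$$
By Chernoff's inequality and $K\ge C_0J$, at least $K_1/(200J)$ peers have the target's type with probability at least $0.99$. We work on these events.

For a residual $q$ of any dictionary, let $s(q)^2=K_1^{-1}\sum_k(P_kq)^2$. The function $q$ is a combination of members of $\mathcal F$ whose coefficients have absolute sum at most $3J$. Expanding the product and applying Cauchy–Schwarz over the types gives
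$$\Big|\frac1{K_1}\sum_k(\hat P_kq)(\hat P_k'q)-s(q)^2\Big|\le3J\lambda\,s(q)+9J^2\nu.\tag{7}$$

*Existence.* Associate with each $f$ its vector of risks under the types. These vectors are bounded and span a space of dimension at most $J$. Choose among them a basis whose absolute determinant is at least half the supremum. By Cramer's rule, every risk vector has coefficients in $[-2,2]$ in this basis.

Use the corresponding losses as anchors, padded with arbitrary losses having coefficient zero. Then $s(q_f)=0$ for all $f$, so (7) implies (3).

*Accuracy.* For any dictionary satisfying (3), inequality (7) gives $s(q_f)^2\le3J\lambda s(q_f)+18J^2\bar\nu$. Hence $s(q_f)\le3J\lambda+5J\sqrt{\bar\nu}$, and
$$|P_0q_f|\le\sqrt{200J}\,s(q_f)\le CJ^2\sqrt\ell\,\varepsilon_1.\qquad\square$$

### A.2 Proof of Lemma 4.2

*Thinness.* The diameter bound follows from (6) and $b\ge1$. For $v_0\in V$, the matrix $B_0=b^{-1/2}[-y(v_0),\,I]$ satisfies $B_0z(v)=v-v_0$ and $\|B_0\|\le6\sqrt{J/b}$. Thus (2) holds with $W_0=B_0^{\otimes t}W$ and thinness parameter
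$$6\sqrt{J/b}\,(300J\eta)^{1/(2t)}\le CtJ^{3/2}m^{-1/2}K^{-1/(4t)}\le CJ^2\varepsilon_t.$$
Here we used $b\ge m/(6t)$ and $t\le\log J$.

*Membership.* Since $b\le n$ and each anchor has variance at most $1/4$, we have $\mathbb E|y(\mu)|^2\le J/4$. So $|y(\mu)|\le5\sqrt J$ with probability at least $0.99$. Condition on such a $\tilde\mu$.

Let type $j$ have distribution $P^{(j)}$, mass $p_j$, and probability $\pi_j$ of receiving weight $\omega=1$. Write $y_j=y(P^{(j)}g)$ and $z_j=(1,y_j)$. The blocks are independent given the type, so
$$M:=\mathbb E\hat M=\sum_jp_j\pi_j\,z_j^{\otimes t}(z_j^{\otimes t})^\top.$$
This matrix has rank at most $J$. For the target's type, Markov's inequality gives $|y(G_{k,0})-y(\mu)|\le\sqrt J$ with probability at least $3/4$. Hence $\pi_j\ge3/4$ for that type.

Given type $j$, one summand in (5) has expected squared Frobenius norm at most
$$\pi_j(1+|y_j|^2+J/4)^{2t}\le\pi_j(J+|y_j|^2)^{2t}.$$
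If $|y_j|\le12\sqrt J$, this is at most $(145J)^{2t}$.

Otherwise, passing the test requires a deviation of at least $|y_j|/2$ along the direction of $y_j$. The projection of $g$ on a unit vector has range at most $\sqrt J$, so Hoeffding's inequality gives $\pi_j\le e^{-|y_j|^2/(2J)}$. The expression is then at most
$$\sup_{x\ge0}e^{-x/(2J)}(2x)^{2t}=(8tJ/e)^{2t}.$$

It follows that $\mathbb E\|\hat M-M\|_F^2\le(145tJ)^{2t}/K_1$. Thus $\|\hat M-M\|\le\eta$ with probability at least $0.99$.

On this event, the $(J+1)$-st singular value of $\hat M$ is at most $\eta$. Every unit vector $x\perp W$ therefore satisfies
$$\frac3{400J}\langle x,z(\mu)^{\otimes t}\rangle^2\le x^\top Mx\le x^\top\hat Mx+\eta\le2\eta.$$
Maximizing over $x$ shows that $\mu\in V$. $\square$

### A.3 Proof of Lemma 4.3

Let $\xi_i=X_i-\mathbb EX_i$. For a set $S$ of $t$ indices, put $\xi_S=\bigotimes_{i\in S}\xi_i$. Let $\operatorname{pr}$ be the orthogonal projection onto the subspace $W_0$ associated with $v_0$.

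By independence, $\mathbb E\xi_S\xi_S^\top\preceq\sigma^{2t}I$. Hence
$$\mathbb E|\operatorname{pr}\xi_S|^2\le J\sigma^{2t},\qquad\mathbb E|\xi_S|^2\le J^t\sigma^{2t}.$$
There are at most $4^t$ sets $S$. By Markov's inequality, with probability at least $0.99$,
$$\sum_S\big(|\operatorname{pr}\xi_S|^2+J^{-t}|\xi_S|^2\big)\le200\cdot4^tJ\sigma^{2t}.$$
Put $\theta=40J^{1/(2t)}\sigma$. On this event, $|\operatorname{pr}\xi_S|+J^{-t/2}|\xi_S|\le\theta^t$ for every $S$.

Take any $v\in V$ such that $u=v-v_0$ has $|u|>a$. Then $\tau\le|u|/\sqrt J$, and (2) gives
$$\prod_{i\in S}|\langle u,\xi_i\rangle|=|\langle u^{\otimes t},\xi_S\rangle|\le|u|^t|\operatorname{pr}\xi_S|+\tau^t|\xi_S|\le(\theta|u|)^t.$$
This holds for every $S$, so at most $t-1$ indices have $|\langle u,\xi_i\rangle|>\theta|u|$. There are at least $t$ other indices, and each satisfies
$$|X_i-v|^2-|X_i-v_0|^2=|u|^2-2\langle u,X_i-v_0\rangle\ge|u|\,(|u|-2\theta-2\beta)>0.$$
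Thus $v_0$ beats $v$, and $v_0$ is an $a$-winner. Two points cannot beat each other, so every $a$-winner lies within distance $a$ of $v_0$. $\square$

### A.4 Proof of Lemma 4.4

Let $\mathcal D$ consist of the pairs $(f,w(f))$ and the anchor pairs $(g_i,e_i)$, where $e_i$ is the $i$-th standard basis vector. The only property of $\mu$ we use is that $|P_0f-\langle w,\mu\rangle|\le\Delta$ for all $(f,w)\in\mathcal D$.

*A finite subfamily.* Partition $[-2,2]^J$ into cubes of side $1/J$. Let $\mathcal D_0$ contain the anchor pairs and one pair from each occupied cube. Then $\log|\mathcal D_0|\le CJ\log J$. Two vectors in the same cube satisfy $|\langle w-w',v\rangle|\le\max_i|v_i|$. Therefore
$$\sup_{\mathcal D}|\langle w,v\rangle|\le2\max_{\mathcal D_0}|\langle w,v\rangle|.$$

For $T\subset\mathcal D_0$, let $\Phi_T$ be the vector of its losses, and let $L_T$ be the matrix whose rows are its coefficient vectors. With $\hat P$ the empirical measure of the $n$ examples, define
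$$\Sigma_T=\hat P(\Phi_T\Phi_T^\top)+I,\qquad\Gamma_T=L_T^\top\Sigma_T^{-1}L_T.$$
We have
$$v^\top\Gamma_Tv=\max_{x\ne0}\frac{\langle x,L_Tv\rangle^2}{x^\top\Sigma_Tx}.$$
So $\Gamma_T$ increases with $T$, and $v^\top\Gamma_Tv\ge\langle w,v\rangle^2/2$ for every $(f,w)\in T$. If $T$ contains the anchor pairs, then
$$(2J)^{-1}I\preceq\Gamma_T\preceq4J|T|\,I.$$

*Greedy selection.* Start with the anchor pairs. While some $(f,w)\in\mathcal D_0$ and some $v$ satisfy $\langle w,v\rangle^2>4v^\top\Gamma_Tv$, add that pair to $T$.

Each addition more than doubles the quadratic form at $v$ and decreases it nowhere. It therefore at least doubles $\det\Gamma_T$. Consequently $2^{|T|-J}\le(8J^2|T|)^J$, and the process stops with $|T|\le CJ\log J$.

For the final $T$, put
$$A=\Gamma_T^{1/2},\qquad B=\Gamma_T^{-1/2}L_T^\top\Sigma_T^{-1},\qquad\psi=B\Phi_T.$$
The stopping rule gives $\sup_{\mathcal D}|\langle w,v\rangle|\le4|Av|$. Also $\|A\|\le2\sqrt{J|T|}\le CJ^{3/2}$.

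*Mean and covariance.* Direct calculation gives $BL_T=A$ and $B\Sigma_TB^\top=I$. Since $\Sigma_T\succeq I$, we have $\|B\|\le1$. Hence
$$|P_0\psi-A\mu|\le|P_0\Phi_T-L_T\mu|\le\sqrt{|T|}\,\Delta\le CJ\Delta.$$

By Hoeffding's inequality and a union bound, with probability at least $0.99$ all losses $f,f'$ occurring in $\mathcal D_0$ satisfy $|(\hat P-P_0)(ff')|\le C\sqrt{J\log J/n}$. For large $C_1$, this implies
$$\|(\hat P-P_0)(\Phi_T\Phi_T^\top)\|\le C|T|\sqrt{J\log J/n}\le1.$$
Thus $P_0(\Phi_T\Phi_T^\top)\preceq\Sigma_T$, and $\operatorname{Cov}_{P_0}(\psi)\preceq B\Sigma_TB^\top=I$. $\square$

### A.5 Proof of Lemma 4.5

Take a maximal family $v_1,\dots,v_L$ in the intersection with pairwise distances greater than $u/2$. The closed balls of radius $u/2$ around these points cover the intersection.

Suppose we observe $2t-1$ independent draws from $\mathcal N(v_j,\sigma^2I)$, where $j$ is unknown and $\sigma=u/(1280J^{1/(2t)})$. Lemma 4.3 estimates $v_j$ to within $u/8$. It therefore identifies $j$ with probability at least $0.99$.

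The Kullback–Leibler divergence between any two of these experiments is at most $(2t-1)(2u)^2/(2\sigma^2)\le CtJ^{1/t}$. Fano's inequality gives $0.99\ln L\le CtJ^{1/t}+\ln2$. $\square$

### A.6 Proof of Theorem 4.6

If $N<6t$, the claimed bound exceeds 1 for large $C$. If $K<C_0J$, LOCAL achieves $C\sqrt{d/N}\le C\sqrt{d/m}\le C\sqrt J\,\varepsilon_1$. We may exclude both cases.

The types of mass below $1/(100J)$ have total mass at most $0.01$. By Lemmas 4.1 and 4.2, with probability at least $0.94$, inequality (4) holds and $\mu\in V$. The dictionary and $V$ do not use the last two parts of the target's sample.

*Case 1: $N\ge C_1J^3\log^3J$.* Condition on the event of Lemma 4.4. Apply Lemma 4.3 to $AV$, with $v_0=A\mu$, $\sigma^2=4t/n$ and $\beta=CJ\Delta$. With probability at least $0.99$, we get $|A(\hat v-\mu)|\le a$, where
$$a=160J^{1/(2t)}\sqrt{t/n}+2\beta+\sqrt J\,\|A\|\tau.\tag{8}$$
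Then $|P_0f-\langle w(f),\hat v\rangle|\le\Delta+4a$ for every $f$. The excess risk is at most
$$2\Delta+8a+\frac1N\le C\sqrt{\frac{tJ^{1/t}}N}+CJ^3\sqrt\ell\,\varepsilon_1+CJ^4\varepsilon_t.$$

*Case 2: $N<C_1J^3\log^3J$.* It takes $O(\log J)$ halvings to pass from radius $10\sqrt J$ to a radius at most $u_0$. By Lemma 4.5, the cover has at most $\exp(CtJ^{1/t}\log J)$ centers.

One center $v$ lies within $u_0$ of $\mu$. Since $|w(f)|\le2\sqrt J$, the classifier $h_v$ has excess risk at most $2\Delta+4\sqrt Ju_0+1/N$. By Hoeffding's inequality and a union bound, validation adds at most $C\sqrt{tJ^{1/t}\log J/N}$, with probability at least $0.99$.

In this case, either $N<J^4$ or $J$ is bounded by a universal constant. Hence $\log J\le C\Lambda$.

Since $\varepsilon_1\le\varepsilon_t$, both cases give the stated bound. The total failure probability is at most $0.08$. $\square$

### A.7 Proof of Theorem 4.7

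We may assume $K\ge2$ and $N\ge6t$, since the bound is otherwise trivial. We omit step 1 of Algorithm 1.

Let $(\chi_i)$ be an orthonormal basis in $L^2(\Pi)$ of the space in Assumption 1. With probability at least $0.99$, we have $\sum_i\chi_i(P_0)^2\le100J$. By Cauchy–Schwarz, all polynomials $p$ of degree at most $t$ in the risks then satisfy
$$p(P_0^*)^2\le100J\,\mathbb E_\Pi\,p(P^*)^2.\tag{9}$$

*Preprocessing.* Use one example for each of $\hat P_k$ and $\hat P_k'$. The products $f(Z)f'(Z')$ form a class of VC dimension $O(d)$. By (1), with probability at least $0.99$ their averages over the peers are uniformly within $\nu'=C\sqrt{d/K}+2\delta$ of $\mathbb E_\Pi[(P^*f)(P^*f')]$.

Replace $\bar\nu$ by $\nu'$ in (3). The determinant argument of A.1, applied to the random variables $P^*f$, gives a dictionary satisfying (3). Any such dictionary has $\mathbb E_\Pi(P^*q_f)^2\le18J^2\nu'$.

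Put $\mu=P_0^*g$. By (9), every pair in $\mathcal D$, including the anchor pairs, satisfies
$$|P_0f-\langle w,\mu\rangle|\le\Delta:=\delta+CJ^{3/2}\sqrt{\nu'}.$$

*Server update.* Take $b=1$, so that every weight equals 1 and $|y(\mu)|\le\sqrt J$. Let
$$M^*=\mathbb E_\Pi\big[z(P^*g)^{\otimes t}(z(P^*g)^{\otimes t})^\top\big].$$
Assumption 1 gives $\operatorname{rank}M^*\le J$. Replacing the $2t$ tensor factors one at a time gives $\|\mathbb E\hat M-M^*\|_F\le2t(2J)^t\delta\le(4J)^t\delta$.

Replace $\eta$ in (6) by $\eta'=\eta+(4J)^t\delta$. As in A.2, with probability at least $0.99$ we have $x^\top M^*x\le2\eta'$ for all unit vectors $x\perp W$. Inequality (9) then gives $\mu\in V$. The thinness calculation gives $\tau\le CJ^2(K^{-1/(4t)}+\delta^{1/(2t)})$.

The two cases in A.6 apply unchanged with these values of $\Delta$ and $\tau$. $\square$

### A.8 Proof of Theorem 5.1

*The hard family.* Take $r\le d$ points shattered by $\mathcal H$, and label them $1,\dots,r$. Let $0<\gamma\le1/20$. For $\sigma\in\{\pm1\}^r$, let $P_\sigma$ make $x$ uniform on these points, with $\mathbb E[y\mid x]=\gamma\sigma_x$. Any classifier $h$ has excess risk $(\gamma/r)\,\#\{x:h(x)\ne\sigma_x\}$.

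Let $\mathcal C$ be a subgroup of $\{\pm1\}^r$ under coordinatewise multiplication, with $|\mathcal C|\le J$. Say that $\mathcal C$ has *strength $k$* if a uniform $u\in\mathcal C$ satisfies $\mathbb E\prod_{x\in E}u_x=0$ for every nonempty set $E$ of at most $k$ coordinates.

Draw $\sigma$ uniformly, and let $\Pi_\sigma$ be uniform on $\{P_{\sigma u}:u\in\mathcal C\}$. Since $\Pi_{\sigma u}=\Pi_\sigma$, we may relabel so that the target is $P_\sigma$. Given $\sigma$, the peers' samples are independent with law $Q_\sigma=\mathbb E_uP_{\sigma u}^{\otimes m}$.

Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. This quantity is jointly convex and subadditive over products, and $\mathrm{TV}\le H$.

**Lemma A.1.** *Let $\sigma$ and $\sigma'$ differ in one coordinate. Then $H^2(P_\sigma,P_{\sigma'})\le2\gamma^2/r$ and $H^2(Q_\sigma,Q_{\sigma'})\le2m\gamma^2/r$. Suppose also that $\mathcal C$ has strength $2s+1$, where $s\ge0$. If $m\le2s+1$, then $Q_\sigma=Q_{\sigma'}$. If $m\gamma^2\le1/2$, then*
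$$H^2(Q_\sigma,Q_{\sigma'})\le10(m\gamma^2)^{2s+2}/r.$$

*Proof.* We have $H^2(P_\sigma,P_{\sigma'})=(2/r)(1-\sqrt{1-\gamma^2})\le2\gamma^2/r$. Convexity and subadditivity give the second bound.

With respect to the uniform law on $m$ labeled points, $Q_\sigma$ has density
$$q_\sigma=\mathbb E_u\prod_{l=1}^m(1+\gamma y_l\sigma_{x_l}u_{x_l})
=\sum_{S\subset[m]}\gamma^{|S|}\Big(\prod_{l\in S}y_l\sigma_{x_l}\Big)\,\mathbb E_u\prod_{l\in S}u_{x_l}.$$
Let $i$ be the changed coordinate. The term for $S$ can change only if $i$ occurs an odd number of times in $(x_l)_{l\in S}$. This event has probability at most $|S|/r$. On it, the last factor vanishes whenever $|S|\le2s+1$. This proves the equality when $m\le2s+1$.

Now let $m\gamma^2\le1/2$. The products $\prod_{l\in S}y_l$ are orthonormal, so
$$\|q_\sigma-q_{\sigma'}\|_2^2\le4\sum_{k\ge2s+2}\binom mk\gamma^{2k}\frac kr\le\frac{4(e-1)}r(m\gamma^2)^{2s+2}.$$
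Each $u_x$ is uniform, so Jensen's inequality gives $q_\sigma\ge(1-\gamma^2)^{m/2}\ge2^{-1/2}$. The claim follows from $H^2\le\int(q_\sigma-q_{\sigma'})^2/q_\sigma$. $\square$

*From testing to risk.* Suppose that all neighboring $\sigma,\sigma'$ satisfy
$$NH^2(P_\sigma,P_{\sigma'})+KH^2(Q_\sigma,Q_{\sigma'})\le0.01.\tag{10}$$
The corresponding laws of the full data are then within total variation distance $0.1$. Under the uniform prior, any algorithm errs on each coordinate with probability at least $0.45$. It therefore errs on more than $r/4$ coordinates with probability at least $0.2/0.75>0.1$. Hence $\mathcal R\ge\gamma/4$.

We now choose $\mathcal C$ in three ways. Each time, Lemma A.1 verifies (10) when $\gamma$ is $1/20$ of the displayed minimum.

*(a) Two opposite types.* Take $r=d$ and $\mathcal C=\{\mathbf1,-\mathbf1\}$, which has strength 1. The two bounds on $H^2(Q_\sigma,Q_{\sigma'})$ give
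$$\mathcal R\ge c\min\Big\{1,\sqrt{\tfrac dN},\sqrt{\tfrac d{Km}}\Big\},\qquad
\mathcal R\ge c\min\Big\{\sqrt{\tfrac dN},\tfrac1{\sqrt m},\tfrac1{\sqrt m}\big(\tfrac dK\big)^{1/4}\Big\}.$$
Use the first when $K\le d$ and the second when $K>d$. This yields $\mathcal R\ge c\min\{1,\sqrt{d/N},\varepsilon_1\}$. When $m=1$, the peer laws coincide and the entry $\varepsilon_1$ can be dropped.

*(b) The full cube.* Take $r=\min\{d,\lfloor\log J\rfloor\}$ and $\mathcal C=\{\pm1\}^r$. Then $Q_\sigma$ does not depend on $\sigma$, so
$$\mathcal R\ge c\min\{1,\sqrt{r/N}\}.$$

*(c) Limited independence [2].* Let $s\ge1$, $\alpha=\lfloor(\log J-1)/s\rfloor$ and $r=\min\{d,2^\alpha\}$. Then $r\ge\min\{d,J^{1/s}/4\}$. If $\alpha=0$, take $\mathcal C=\{\pm1\}$. Otherwise, index the coordinates by distinct elements $x$ of the field $\mathbb F_{2^\alpha}$, and let $\mathcal C$ consist of the vectors
$$u_x=(-1)^{a_0+\operatorname{Tr}(a_1x+a_2x^3+\dots+a_sx^{2s-1})},\qquad a_0\in\mathbb F_2,\quad a_1,\dots,a_s\in\mathbb F_{2^\alpha}.$$
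This is a group of size at most $2^{1+\alpha s}\le J$.

If $\mathbb E\prod_{x\in E}u_x\ne0$, then $|E|$ is even and $\sum_{x\in E}x^{2i-1}=0$ for $1\le i\le s$. Squaring shows that $\sum_{x\in E}x^i=0$ for all $0\le i\le2s$. The Vandermonde determinant excludes this when $1\le|E|\le2s+1$. So $\mathcal C$ has strength $2s+1$, and
$$\mathcal R\ge c\min\big\{1,\sqrt{r/N},\,m^{-1/2}K^{-1/(4s+4)}\big\}.$$
The last entry can be dropped when $m\le2s+1$.

*Combining the bounds.* Let $T=\lfloor m/2\rfloor$. Parts (a)–(c) imply
$$\mathcal R\ge c\min\{1,\sqrt{d_s/N},\varepsilon_{s+1}\}\qquad(0\le s\le T),\tag{11}$$
where $\varepsilon_{T+1}$ is read as $\infty$. Let $s$ be the first index with $\varepsilon_{s+1}\ge\sqrt{d_s/N}$. Then (11) gives $\mathcal R\ge c\min\{1,\sqrt{d_s/N}\}$.

If $s\ge1$, applying (11) at $s-1$ gives $\mathcal R\ge c\min\{1,\varepsilon_s\}$. This also holds trivially for $s=0$. Averaging the two bounds proves the theorem. $\square$

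### A.9 Proof of Corollary 5.2

Since $d$ is fixed, $N\varepsilon_s^2=\rho^{1-\kappa/(2s)+o(1)}$ for each fixed $s\ge1$.

For the lower bound, consider an index $s\le\lfloor m/2\rfloor$ in Theorem 5.1. If $s\le t$, then $d_s\ge d_t$. If $s>t$, then $s\ge s_0:=\lfloor\kappa/2\rfloor+1$, so $N\varepsilon_s^2\ge N\varepsilon_{s_0}^2\to\infty$. The minimum is therefore eventually at least $\sqrt{d_t/N}$.

For the upper bound, LOCAL suffices if $d_t=d$. Otherwise, apply Theorem 4.6 with $t'=\min\{t,\lfloor\log J\rfloor\}$. Eventually $\Lambda=1$. Since $\kappa>2t'$ and $\ell=O(\log\rho)$, the second term is $o(N^{-1/2})$. Finally, $J^{1/\lfloor\log J\rfloor}\le4$, so $t'J^{1/t'}\le4td_t$. $\square$

### A.10 Proof of Theorem 5.3

*(i)* Use the family in A.8 with $r=d$, $\mathcal C=\{\mathbf1,-\mathbf1\}$ and $\gamma=\sqrt{d/N}/20$. Fix a coordinate $i$ and condition on all other coordinates of $\sigma$. Let $D_0$ be the total variation distance between the two remaining laws of the target's sample. Let $D_1$ be the corresponding distance for all the peer data. Lemma A.1 gives $D_0\le0.1$.

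Because the points are shattered, LOCAL takes a majority vote at point $i$. This is a likelihood ratio test, so its average error is exactly $(1-D_0)/2\ge0.45$, however ties are broken. Any algorithm has average error at least $(1-D_0-D_1)/2$.

Put $x=m\gamma^2=d/(400\rho)$. Lemma A.1 gives $H^2(Q_\sigma,Q_{\sigma'})\le10\min\{x,x^2\}/d$. For $x>1/2$, this follows from the bound $2x/d$. Hence
$$D_1^2\le CK\min\{1/\rho,\,d/\rho^2\}\le CK/K^*.$$
The error of any algorithm at $i$ is thus at least $1-C\sqrt{K/K^*}$ times that of LOCAL. Average over $i$ and the other coordinates, and multiply by $\gamma$.

*(ii)* For $K\ge K^*$,
$$\frac{\varepsilon_1}{\sqrt{d/N}}\le\Big(\frac\rho K\Big)^{1/2}+2\Big(\frac{\rho^2}{dK}\Big)^{1/4}\le3\Big(\frac{K^*}K\Big)^{1/4}.$$
Apply Theorem 4.6 with $t=1$. $\square$
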